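# SYSTEMS OF INVEX FUNCTIONS AND HIDDEN CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a family of real functions on the powers of an open interval a *system* if it is closed under nonnegative combinations and under substitution of variables and constants. Its *core* is the subinterval left after removing the two ends on which all members are monotone, in each variable, in the same direction. We show that if all members of a system of differentiable functions are invex, then a single increasing change of the scalar variable makes all of them convex on the core. For merely continuous functions, the same structure, with a nondecreasing change of variable, is equivalent to connectedness of all level sets. For systems generated by functions of two variables, it suffices to test sums along chains. For $C^2$ functions of vector variables, under a spanning and a coercivity hypothesis, invexity of a system is equivalent to joint convexity along the geodesics of a geodesically connected set-valued spray.

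2020 *Mathematics subject classification*: 90 C 26, 26 B 25.

## 1. Introduction

Hanson [11] observed that the sufficiency and duality theorems of convex programming need only an inequality
$$f(x)-f(u)\ge f'(u)\eta(x,u),$$
with one kernel $\eta$ for all the functions involved. Craven [6] named such functions *invex*, for "invariant convex", since they include convex functions written in other coordinates. Craven and Glover [7] proved that a differentiable function is invex exactly when its stationary points are global minima (see also [3], [13]). They asked for recognizable classes of such functions, and exhibited two kinds of convex cones of them: transformed convex functions, and certain ratios. Further constructions are given in [15].

How much invexity adds to convexity has been disputed [21]. A single invex function need not be convex in any coordinates, since its set of minima can be disconnected [19]. But the classes used in modelling, such as those of convex and geometric programming [10], [1], have more structure. One starts from a stock of functions, applies them to variables and data, and adds the results:
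$$F(x_1,\dots,x_N)=\sum_j\lambda_jf_j(z_{j1},\dots,z_{jk_j}),\qquad\lambda_j\ge0,\tag{1}$$
where each $z_{ji}$ is one of the variables or a constant. For which stocks is every function (1) invex?

The present paper (a) shows that, for real variables, any such stock becomes convex after one substitution $y_i=\varphi(x_i)$, except on two end intervals where all its functions are monotone (Theorem 2); (b) characterizes in the same way, with no differentiability, the stocks of continuous functions for which every function (1) has connected level sets (Theorem 1); (c) shows that chains suffice as test functions when the stock consists of functions of two variables (Theorem 3); (d) shows, under the hypotheses of Section 6, that for vector variables the answer is geodesic convexity (Theorem 4). That hidden convexity implies invexity is elementary [7], [9]. These theorems are converses.

Convexity has been derived from optimality properties before, but with the linear structure given in advance. Nesterov [14, Section 2.1.1] notes that a cone of invex functions containing the affine functions consists of convex functions. Debreu and Koopmans [8] deduce convexity of summands from quasiconvexity of a separable sum. Here the linear structure has to be constructed. For functions of one variable, our problem is close to the aggregation of single-crossing functions studied by Quah and Strulovici [16]. Wang and Ye [20] study when a single function is convex for some connection.

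The use of Gale's alternative theorem to obtain kernels comes from [11], [7], [13]. The device of attaching one variable to each pair of points is borrowed from valued constraint satisfaction [5], [18]. Ruozzi and Tatikonda [17] test a quadratic function on all its graph covers, in a related spirit.

## 2. Definitions and symbols

Let $D\subset\mathbf R$ be an open interval. (In Section 6, $D$ is a domain in $\mathbf R^n$.) A *system* on $D$ is a family $\mathcal F=\bigcup_{k\ge1}\mathcal F_k$, where $\mathcal F_k$ is a convex cone of real functions on $D^k$ containing $0$, with the following property. If $f\in\mathcal F_k$, and each $z_i$ is one of the variables $x_1,\dots,x_N$ or a constant in $D$, then $x\mapsto f(z_1,\dots,z_k)$ belongs to $\mathcal F_N$. The system *generated* by a set $\Gamma$ consists of the functions (1) with $f_j\in\Gamma$.

A *box* is a product of compact intervals, which may be single points. The *level sets* of $F$ are the sets $\{F\le\ell\}$. The empty set counts as connected. A function $h$ of one variable is *quasiconvex* if $h(s)\le\max\{h(r),h(t)\}$ whenever $r<s<t$. Differentiable means Fréchet differentiable.

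For a system of continuous functions, define
$$a=\inf\{s\in D:\ h(r)<h(s)\text{ for some }h\in\mathcal F_1,\ r<s\},$$
$$b=\sup\{s\in D:\ h(t)<h(s)\text{ for some }h\in\mathcal F_1,\ t>s\},$$
with $\inf\varnothing=+\infty$ and $\sup\varnothing=-\infty$. The *core* is $J=\{s\in D:a<s<b\}$. In each variable, every member is nonincreasing on $D\cap(-\infty,a]$ and nondecreasing on $D\cap[b,\infty)$. Thus moving variables towards a nonempty core never increases any member. If $\mathcal F_1$ contains a strictly increasing and a strictly decreasing function, then $J=D$. The same holds if every point of $D$ is the unique minimum of some member of $\mathcal F_1$.

Let $\varphi$ be continuous and nondecreasing on an interval $I$. A function $f$ is *$\varphi$-convex on $I$* if
$$f(x)=\hat f(\varphi(x_1),\dots,\varphi(x_k))\qquad(x\in I^k)$$
for some convex function $\hat f$ on $\varphi(I)^k$.

We write $\xi\in\partial f(u)$ if $f(z)\ge f(u)+\xi\cdot(z-u)-o(|z-u|)$ as $z\to u$. *Gale's theorem* states that a finite system $My\le c$ has no solution if and only if some $\lambda\ge0$ satisfies $\lambda M=0$ and $\lambda c<0$.

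## 3. Classes of systems

(I) Let $\varphi$ be continuous and strictly increasing on $D$. The $\varphi$-convex functions form a system $\mathcal C_\varphi$ with core $D$. If $\varphi$ is differentiable and $\varphi'>0$, then its differentiable members are invex with the kernel
$$\eta_i(x,u)=\frac{\varphi(x_i)-\varphi(u_i)}{\varphi'(u_i)}.\tag{2}$$
This is a case of class (II) in [7].

(II) On $D=(0,\infty)$, the posynomials lie in $\mathcal C_\varphi$ with $\varphi=\log$. The quadratic forms with nonpositive off-diagonal coefficients lie in $\mathcal C_\varphi$ with $\varphi(s)=s^2$.

(III) Let $D$ be a Hadamard manifold. The $C^2$ geodesically convex functions on the Riemannian products $D^k$ form a system of invex functions of vector variables.

## 4. Nondifferentiable functions

**THEOREM 1.** *Let $\mathcal F$ be a system of continuous functions on an open interval $D$, with core $J$. The following are equivalent.*

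(a) *Every member has connected level sets.*

(b) *On every box, each strict local minimum of a member is a global minimum on that box.*

(c) *Either $J$ is empty, or there is a continuous nondecreasing $\varphi:J\to\mathbf R$ such that every member is $\varphi$-convex on $J$.*

*If* (b) *holds with the word "strict" deleted, then $\varphi$ may be taken strictly increasing. When $J=D$, the converse of this also holds.*

The main work is in the following special case.

**PROPOSITION 1.** *Let $\mathcal F$ be a system of continuous functions on an open interval $J$. Assume:*

(M) *for each compact subinterval, some $p\in\mathcal F_1$ is strictly increasing and some $q\in\mathcal F_1$ is strictly decreasing on it;*

(V) *if a vertex of a box $Q$ is a strict local minimum of a member on $Q$, then it minimizes that member on $Q$.*

*Then all members are $\varphi$-convex on $J$, for one continuous strictly increasing $\varphi$.*

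First, (V) makes every $h\in\mathcal F_1$ quasiconvex. Suppose that $r<s<t$ and $h(s)>\ell>\max\{h(r),h(t)\}$. Let $r'$ be the last point of $[r,s]$ at which $h=\ell$. Then $r'$ is a strict local minimum on $[r',t]$, but $h(t)<h(r')$.

For Lemmas 1–3, assume (M) and (V). Fix an open interval $I$ with compact closure in $J$, and take $p,q$ for $\bar I$. The hypotheses are invariant under increasing homeomorphisms, so we use $p$ as the variable. Thus $p(s)=s$, and all members are considered on powers of $I$.

**LEMMA 1.** *The function $q$ is convex, with negative one-sided derivatives. Every member $f$ is locally Lipschitz. Along lines parallel to the $i$th axis, $\partial_if$ has locally bounded variation, uniformly in the line.*

PROOF. Let $h\in\mathcal F_1$, let $r<t$, and suppose $h(t)\le h(r)$. Choose $\lambda\ge0$ so that $h+\lambda p$ takes equal values at $r$ and $t$. Since $h+\lambda p$ is quasiconvex, $h$ lies below its chord on $[r,t]$. So $h$ is convex on any interval where it is nonincreasing. This applies to $q$ on $I$, and the one-sided derivatives of $q$ are negative because $q$ decreases strictly. Using $h+\lambda q$ in the same way, $h$ is a convex function of $q$ on any interval where $h$ is nondecreasing.

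Being quasiconvex, $h$ is nonincreasing on an initial part of $I$ and nondecreasing on the rest. On the first part, $h'$ is monotone and $|h'(s)|\le\operatorname{osc}h/(s-\inf I)$. On the second part, $h=k\circ q$ with $k$ convex and nonincreasing. There $h'=(k'\circ q)q'$ is a product of monotone functions, and $|k'(q(s))|\le\operatorname{osc}h/(q(s)-q(\sup I))$. Hence, on a compact subinterval, both $|h'|$ and the variation of $h'$ are at most a constant times $\operatorname{osc}h$. Apply this to the one-variable sections of $f$, which is bounded on $\bar I^k$. ∎

Let $I_0$ be the set of points of $I$ where $q$ is differentiable. Its complement in $I$ is countable, and $q'$ is continuous on $I_0$.

**LEMMA 2.** *There is a Borel function $\eta:I\times I_0\to\mathbf R$ such that*
$$\frac{q(t)-q(s)}{q'(s)}\le\eta(t,s)\le t-s,\tag{3}$$
*and such that*
$$f(x)-f(u)\ge\sum_i\xi_i\,\eta(x_i,u_i)\tag{4}$$
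*whenever $f\in\mathcal F_k$, $x\in I^k$, $u\in I_0^k$, and $f$ is differentiable at $u$ with gradient $\xi$.*

PROOF. *Step 1: if $F\in\mathcal F_N$ and $0\in\partial F(u)$, then $u$ minimizes $F$ on $I^N$.* Given $x$, let $Q$ be the box with opposite vertices $u$ and $x$. For $\varepsilon>0$, put
$$G(z)=F(z)+\varepsilon\sum_{x_i>u_i}p(z_i)+\varepsilon\sum_{x_i<u_i}q(z_i).$$
On $Q$, the added terms exceed their value at $u$ by at least a positive multiple of $|z-u|$. So $u$ is a strict local minimum of $G$ on $Q$, and (V) gives $G(u)\le G(x)$. Let $\varepsilon\to0$.

*Step 2: existence.* Regard the numbers $\eta(t,s)$ as unknowns. Impose (4) for all members $f$, all $x\in I^k$, all $u\in I_0^k$ and all $\xi\in\partial f(u)$. The cases $f=p$ and $f=q$ are (3), which confines each unknown to a compact interval. By Tychonoff's theorem, it suffices to solve each finite set of the inequalities.

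Such a set involves finitely many distinct pairs $(t_l,s_l)$, $1\le l\le N$. Suppose its $j$th inequality comes from $f_j$, and that the $i$th argument there carries the pair numbered $l(j,i)$. If the set has no solution, take $\lambda\ge0$ from Gale's theorem, and form the member
$$F(z_1,\dots,z_N)=\sum_j\lambda_jf_j(z_{l(j,1)},\dots,z_{l(j,k_j)}).$$
The condition $\lambda M=0$ gives $0\in\partial F(s_1,\dots,s_N)$. The condition $\lambda c<0$ gives $F(t_1,\dots,t_N)<F(s_1,\dots,s_N)$. This contradicts Step 1.

*Step 3: measurability.* Let $u\in I_0^k$. By Step 2, each $\xi\in\partial f(u)$ satisfies
$$f(x)-f(u)\ge\sum_i\min\Big\{\xi_i(x_i-u_i),\ \xi_i\frac{q(x_i)-q(u_i)}{q'(u_i)}\Big\}\qquad(x\in I^k).$$
Conversely, this inequality implies $\xi\in\partial f(u)$. Its right side is continuous in $(u,\xi)$, so the graph of $\partial f$ is closed in $I_0^k\times\mathbf R^k$. By Lemma 1, $\partial f$ is locally bounded. By Rademacher's theorem, it is nonempty on a dense subset of $I_0^k$. Hence it is nonempty throughout $I_0^k$. Moreover, if $f$ is differentiable at $u$, and $u^m\to u$ in $I_0^k$, then any $\xi^m\in\partial f(u^m)$ converge to $\nabla f(u)$.

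Let $\bar\eta$ be the upper semicontinuous envelope of $\eta$ on $I\times I_0$. It is Borel and satisfies (3). For each $i$ separately, choose $(x_i^m,u_i^m)\to(x_i,u_i)$ with $\eta(x_i^m,u_i^m)\to\bar\eta(x_i,u_i)$. Passing to the limit in (4) shows that $\bar\eta$ has the required property. ∎

Nothing so far says that $\eta$ has the form (2). We obtain $\varphi$ by averaging the second-order behaviour of $\eta$ over all small scales.

We shall use the product rule in the following form. Let $C$ and $G$ have locally bounded variation on $I$, where the values of $C$ at its jumps are specified. Let $dC^c$ be the non-atomic part of $dC$. Denote by $\langle G,C\rangle$ the measure with non-atomic part $G\,dC^c$ and with atom
$$(C(s)-C(s-))\,G(s-)+(C(s+)-C(s))\,G(s+)$$
at each $s$. Comparing atoms and non-atomic parts gives
$$d(CG)=C\,dG+\langle G,C\rangle.\tag{5}$$

**LEMMA 3.** *All members are $\varphi$-convex on $I$, for one continuous strictly increasing $\varphi$.*

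PROOF. *Step 1: averaging.* For $\delta>0$, put
$$\kappa_\delta(s)=-\delta^{-2}\big(\eta(s+\delta,s)+\eta(s-\delta,s)\big)$$
where this is defined, and $\kappa_\delta(s)=0$ elsewhere. By (3), where defined,
$$0\le\kappa_\delta(s)\le\frac{q(s+\delta)+q(s-\delta)-2q(s)}{\delta^2|q'(s)|}.$$
Since $q''$ is a locally finite measure, the integral of $\kappa_\delta$ over any compact subinterval stays bounded as $\delta\to0$. Fix $s_0\in I$, and define
$$A_m(s)=\frac1m\int_m^{2m}\kappa_{e^{-\tau}}(s)\,d\tau,\qquad B_m(s)=\int_{s_0}^sA_m.$$
On each compact subinterval, the $B_m$ are nondecreasing and uniformly bounded for large $m$. By Helly's selection theorem, a subsequence converges at every point to a nondecreasing function $B$. We keep to this subsequence. Note that $B$ does not depend on any particular member.

*Step 2: a positive matrix of measures.* Let $f\in\mathcal F_k$, and let $v\in\mathbf R^k$ have no zero component. Add the inequalities (4) for $x=u\pm\delta v$. For almost every $u$ with $u\pm\delta v\in I^k$, this gives
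$$\frac{f(u+\delta v)+f(u-\delta v)-2f(u)}{\delta^2}+\sum_iv_i^2\,\kappa_{\delta|v_i|}(u_i)\,\partial_if(u)\ge0.$$
Multiply by a smooth $\chi\ge0$ with compact support in $I^k$, integrate, put $\delta=e^{-\tau}$, and average over $m\le\tau\le2m$. The factor $|v_i|$ shifts the range of $\tau$ by a fixed amount. So the average of $\kappa_{\delta|v_i|}$ differs from $A_m$ by $O(1/m)$ in $L^1$ on compact sets. Therefore
$$\int f\,\partial_v^2\chi\,du+\sum_iv_i^2\int\chi\,\partial_if\,A_m(u_i)\,du\ge-o(1).\tag{6}$$

On a line parallel to the $i$th axis, write $G=\partial_if$. By Lemma 1, bounded convergence and (5),
$$\int\chi GA_m\,ds=-\int B_m\,d(\chi G)\ \longrightarrow\ -\int B\,d(\chi G)=\int\chi\,d\langle G,B\rangle.$$
These integrals are bounded uniformly in the line, so the limit may be integrated over the other coordinates.

Define
$$LG=dG+\langle G,B\rangle.$$
Let $H_{ii}$ be the measure on $I^k$ obtained by integrating $L(\partial_if)$ over the lines parallel to the $i$th axis. For $i\ne j$, let $H_{ij}$ be the distribution $\partial_i\partial_jf$. The limit of (6) is
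$$\sum_{i,j}v_iv_jH_{ij}\ge0,\tag{7}$$
and by continuity this holds for all $v$. Nonnegative distributions are measures, so by polarization every $H_{ij}$ is a Radon measure. By (7) for rational $v$, the density of the matrix $H$ with respect to a dominating measure is positive semidefinite almost everywhere.

*Step 3: an integrating factor.* Put $\alpha_-(s)=B(s)-B(s-)$ and $\alpha_+(s)=B(s+)-B(s)$. For $f=q$, the atom of (7) at $s$ gives
$$(1-\alpha_-(s))\,q'(s-)\le(1+\alpha_+(s))\,q'(s+)<0.$$
Hence $\alpha_-(s)<1$. The numbers $\alpha_\pm(s)$ are locally summable. So there is a positive nondecreasing function $w$ on $I$ such that $d\log w$ has non-atomic part $dB^c$, and
$$w(s-)=(1-\alpha_-(s))\,w(s),\qquad w(s+)=(1+\alpha_+(s))\,w(s).$$
Then $\langle G,w\rangle=w\langle G,B\rangle$, and (5) gives
$$d(wG)=w\,LG.\tag{8}$$
Define $\varphi(s)=\int_{s_0}^sdt/w(t)$. This function is strictly increasing and locally bi-Lipschitz.

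*Step 4: convexity.* Define $\hat f$ by $\hat f(y)=f(u)$, where $y_i=\varphi(u_i)$. Let $\chi\ge0$ be smooth, with compact support in $\varphi(I)^k$. Write $\tilde\chi(u)=\chi(y)$, $w_i=w(u_i)$ and $W=w_1\cdots w_k$. We claim that
$$\int\hat f\,\partial_i\partial_j\chi\,dy=-\int\frac{w_iw_j}{W}\,\partial_if\,\partial_j\tilde\chi\,du=\int\frac{w_iw_j}{W}\,\tilde\chi\,dH_{ij}.\tag{9}$$
The first equality is an integration by parts followed by a change of variables. For the second, integrate by parts along lines parallel to the $j$th axis.

If $i=j$, then $w_i/W$ is constant on each such line, and (8) applies with $G=\partial_if$. If $i\ne j$, then $w_iw_j/W$ is constant on each line. In that case we use the slicing theorem [2, Section 3.11]: if all partial derivatives of a locally integrable function are Radon measures, then each is the integral, over the lines parallel to the corresponding axis, of the derivatives of the restrictions to those lines. The theorem applies to $\partial_if$ by Lemma 1 and Step 2. This proves (9).

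Now multiply (9) by $v_iv_j$ and sum. The right side is nonnegative, because it is the integral of $\tilde\chi/W$ times the positive semidefinite density of $H$ evaluated on the vector $(v_iw_i)$. Thus the continuous function $\hat f$ has a positive semidefinite distributional Hessian, and is convex. ∎

PROOF OF PROPOSITION 1. Exhaust $J$ by increasing open intervals $I_m$ with compact closures in $J$. Lemma 3 gives $\varphi_m$ on $I_m$. Normalize so that $\varphi_m(s_0)=0$ and $\varphi_m(s_1)=1$, for fixed $s_0<s_1$ in $I_1$.

Fix $l$, and take $p,q$ for $\bar I_l$. For $m\ge l$, both are $\varphi_m$-convex. Hence
$$\varphi_m\text{ is a concave function of }p,\text{ and a convex function of }-q,\text{ on }I_l.\tag{10}$$
The first property bounds $\varphi_m$ above to the right of $s_1$, and the second bounds it below to the left of $s_0$. So the $\varphi_m$ are uniformly bounded on $I_l$, and by concavity they are locally equicontinuous. A diagonal subsequence converges locally uniformly on $J$ to a nondecreasing function $\varphi$, which satisfies (10) and the normalization.

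If $\varphi$ were constant on a subinterval of some $I_l$, concavity would make it constant to the right, and convexity would make it constant to the left. This contradicts the normalization. So $\varphi$ is strictly increasing, and $\varphi_m^{-1}\to\varphi^{-1}$ pointwise on $\varphi(J)$. Pointwise limits of convex functions are convex, so every member is $\varphi$-convex. ∎

Call a nondegenerate interval *flat* if every $h\in\mathcal F_1$ is constant on it.

**LEMMA 4.** *Let $\mathcal F$ be a system of continuous functions whose one-variable members are quasiconvex, and let $C$ be a compact interval in its core. Then there are $p,q\in\mathcal F_1$ such that, on $C$, $p$ is nondecreasing, $q$ is nonincreasing, $p>\inf_Dp$ and $q>\inf_Dq$. Any nondegenerate subinterval of $C$ on which $p$ or $q$ is constant is flat.*

PROOF. Since $\min C>a$, there are $p\in\mathcal F_1$ and $r<s<\min C$ with $p(r)<p(s)$. By quasiconvexity, $p$ is nondecreasing, and exceeds $p(r)$, to the right of $s$. Choose $q$ symmetrically.

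Suppose that $p$ is constant on a subinterval $C'$ of $C$. Suppose also that $h(x)>h(y)$ for some $h\in\mathcal F_1$ and $x<y$ in $C'$. For small $\varepsilon>0$, the function $p+\varepsilon h$ is then larger at $x$ than at both $r$ and $y$, which is impossible. So every $h$ is nondecreasing on $C'$, and in particular $q$ is constant there. Symmetrically, if $q$ is constant on $C'$, then every $h$ is nonincreasing on $C'$ and $p$ is constant there. In either case $C'$ is flat. ∎

PROOF OF THEOREM 1. [(a) ⇒ (b)]. We claim that a level set of a member remains connected after imposing $m$ conditions of the form $x_i\ge s$ or $x_i\le s$. Use induction on $m$, for all members at once.

Let $E$ be such a set for $m-1$ conditions. It is the union of its relatively closed parts in $\{x_i\ge s\}$ and $\{x_i\le s\}$. Their intersection is connected, by the induction hypothesis applied to the member obtained by substituting $x_i=s$. (For one variable it is at most a point.) Two closed sets with connected union and connected intersection are both connected. This proves the claim.

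A strict local minimum $u$ of $F$ on a box $Q$ is an isolated point of the connected set $Q\cap\{F\le F(u)\}$. That set is therefore $\{u\}$.

[(b) ⇒ (c)]. Suppose $J\ne\varnothing$. Since (b) includes (V), the one-variable members are quasiconvex, and Lemma 4 applies. We first collapse the flat intervals.

Exhaust $J$ by compact intervals $C_m$. Restrict the corresponding functions $p_m$ to $C_m$, and extend them continuously to $J$ by constants. Put $\pi=\sum\varepsilon_mp_m$, with $\varepsilon_m>0$ small enough for uniform convergence. Then $\pi$ is continuous and nondecreasing, and its intervals of constancy are exactly the flat intervals in $J$. If $(a,s]$ were flat, every $h\in\mathcal F_1$ would be nonincreasing up to $s$, contrary to the definition of $a$. The same applies at $b$. So $\pi(J)$ is an open interval.

On $J^k$, each member has the form $\tilde f(\pi(x_1),\dots,\pi(x_k))$ with $\tilde f$ continuous. The functions $\tilde f$ form a system on $\pi(J)$, which satisfies (M) by Lemma 4.

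To check (V), let the vertex $\tilde u$ be a strict local minimum of $\tilde F$ on a box, and let $\tilde x$ lie in that box. Choose $x_i\in\pi^{-1}(\tilde x_i)$, and let $u_i$ be the point of $\pi^{-1}(\tilde u_i)$ nearest to $x_i$. In the box with opposite vertices $u$ and $x$, only $u$ is mapped to $\tilde u$. So $u$ is a strict local minimum of $F$ there, and (b) gives $\tilde F(\tilde u)\le\tilde F(\tilde x)$. Proposition 1 now supplies $\tilde\varphi$, and we take $\varphi=\tilde\varphi\circ\pi$.

[(c) ⇒ (a)]. Let $x,y\in\{F\le\ell\}$, and let $[r,t]\subset D$ contain all their coordinates. Put
$$a'=\min\{\max\{a,r\},t\},\qquad b'=\max\{a',\min\{b,t\}\}.$$
In each variable, $F$ is nonincreasing on $[r,a']$ and nondecreasing on $[b',t]$. So $x$ and $y$ can be moved, within the level set, into $Q=[a',b']^N$. If $a'=b'$, we are done. Otherwise $(a',b')\subset J$.

Let $E_\varepsilon=\{z\in\operatorname{int}Q:F(z)<\ell+\varepsilon\}$. For $z,z'\in E_\varepsilon$, the map $\varphi\times\dots\times\varphi$ takes the compact box spanned by $z$ and $z'$ onto a box, with connected fibres. The preimage of the segment joining the images of $z$ and $z'$ is therefore connected, and it lies in $E_\varepsilon$ by (c). So $E_\varepsilon$ is connected. Hence $Q\cap\{F\le\ell\}=\bigcap_{\varepsilon>0}\bar E_\varepsilon$ is connected, being a nested intersection of compact connected sets.

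Finally, suppose that all local minima on boxes are global. An interior point of a flat interval in $J$ would be a local minimum of the function $p$ of Lemma 4, and would not be global on a large enough box. So there is no such interval, and $\pi$ and $\varphi$ are strictly increasing. The converse for $J=D$ is the corresponding property of convex functions. ∎

REMARK 1. If $\mathcal C_\varphi\subset\mathcal C_\psi$, then both $\varphi$ and $-\varphi$ are $\psi$-convex, so $\varphi$ is an affine function of $\psi$. Consider the systems of continuous functions with core $D$ whose local minima on boxes are all global. By Theorem 1, the maximal ones are exactly the systems $\mathcal C_\varphi$. No regularity of $\varphi$ beyond continuity can therefore be asserted.

## 5. Differentiable functions, and chains

**THEOREM 2.** *Let $\mathcal F$ be a system of differentiable invex functions on an open interval, with nonempty core $J$. Then there is a differentiable $\varphi:J\to\mathbf R$, with $\varphi'>0$, such that every member is $\varphi$-convex on $J$. In particular, every member is invex on $J$ with the kernel* (2).

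*Thus a system of differentiable functions with core $D$ consists of invex functions if and only if it lies in $\mathcal C_\varphi$ for such a $\varphi$.*

PROOF. Each $h\in\mathcal F_1$ is quasiconvex. Otherwise it would have, on some interval, an interior maximum which is stationary but not minimal. The functions $p,q$ of Lemma 4 exceed their infima on $C$, so invexity gives $p'>0>q'$ there. Hence (M) holds on $J$.

Let $u$ be a local minimum of a member $F$ on a box $Q\subset C^N$. If $\partial_iF(u)>0$, then $u_i$ is the lower end of the $i$th side of $Q$. In that case add to $F$ the positive multiple of $q(x_i)$ which cancels this derivative. If $\partial_iF(u)<0$, use $p(x_i)$ in the same way. The resulting member $G$ is stationary at $u$, and each added term takes its maximum over $Q$ at $u$. So
$$F(x)-F(u)\ge G(x)-G(u)\ge0\qquad(x\in Q).$$
This proves (V), and Proposition 1 gives $\varphi$.

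By (10), and since $p'>0>q'$, the one-sided derivatives of $\varphi$ exist and are finite and positive. Concavity in $p$ gives $\varphi'_-\ge\varphi'_+$, and convexity in $-q$ gives $\varphi'_-\le\varphi'_+$. So $\varphi$ is differentiable. The remaining statements follow from Section 3(I). ∎

REMARK 2. Consider the problem
$$(P)\qquad\text{Minimize }f_0(x)\quad\text{subject to }-g(x)\in S,\quad x\in D^N,$$
where $S$ is a closed convex cone in a normed space and $g$ is differentiable. Suppose that $f_0$, and $\lambda g$ for each $\lambda$ in the dual cone $S^*$, belong to a system of differentiable invex functions with core $D$. By Theorem 2 and the bipolar theorem, $g$ is $S$-convex in the variables $y_i=\varphi(x_i)$. So $(P)$ is a convex program in these variables, and its Wolfe and Lagrangean duals are those of that convex program. Also, $(f_0,g)$ is $(\mathbf R_+\times S)$-invex with the kernel (2), without the closed-cone hypothesis of [7, Theorem 2].

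The hypotheses of Theorems 1 and 2 refer to every pattern of interaction among the variables. For pairwise interactions, the pattern of a discrete-time variational problem is enough. Let $\Gamma$ be a set of continuous functions on $D^2$, closed under interchange of the two arguments, and let $\mathcal F$ be the system it generates. A *chain* is a function
$$\sum_{t=1}^T\lambda_tf_t(x_{t-1},x_t)+\sum_{t=0}^Th_t(x_t)\qquad(T\ge0,\ \lambda_t\ge0,\ f_t\in\Gamma,\ h_t\in\mathcal F_1).$$

**THEOREM 3.** *If all chains satisfy condition* (b) *of Theorem* 1, *then $\mathcal F$ satisfies* (a)–(c). *If the functions in $\Gamma$ are differentiable, all chains are invex, and $J\ne\varnothing$, then every member is $\varphi$-convex on $J$ for one differentiable $\varphi$ with $\varphi'>0$.*

PROOF. It suffices to make the functions in $\Gamma\cup\mathcal F_1$ $\varphi$-convex. Chains include these functions, and are closed under adding one-variable members. So the preceding proofs apply unchanged, except for Step 2 of Lemma 2. There we must now solve the inequalities (4) coming from $\Gamma\cup\mathcal F_1$, knowing Step 1 only for chains. Each such inequality either involves one unknown, or has the form
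$$\alpha\,\eta(z)+\beta\,\eta(z')\le\gamma\qquad(z,z'\in I\times I_0),\tag{11}$$
where $z=z'$ is allowed.

A *walk from $z$* is a sequence $z=z_0,\dots,z_T$, together with an inequality (11) for each consecutive pair, and finitely many one-unknown inequalities, including (3), for each $z_t$. Give each position $t$ its own unknown $y_t$, even if points are repeated. The resulting finite system is solvable, because the function produced by Gale's theorem in Step 2 would be a chain. The possible values of $y_0$ form a nonempty compact interval.

Two walks from $z$ can be joined into one by reversing the first. So their intervals meet. Hence the intersection $Y(z)$ of the intervals of all walks from $z$ is a nonempty compact interval. Let $\eta(z)$ be its midpoint. The one-unknown inequalities then hold.

Consider (11), and let $y\in Y(z)$. The closed convex set $\{y':\alpha y+\beta y'\le\gamma\}$ meets the interval of every walk from $z'$, since that walk can be prefixed by $z$. By Helly's theorem on the line, it meets $Y(z')$. Therefore
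$$\max\alpha Y(z)+\min\beta Y(z')\le\gamma.$$
By symmetry, also $\min\alpha Y(z)+\max\beta Y(z')\le\gamma$. The average of these two inequalities is (11). ∎

## 6. Vector variables

Now let $D\subset\mathbf R^n$ be open and connected, so that each variable is a vector. A *set-valued spray* assigns to each $(u,v)\in D\times\mathbf R^n$ a nonempty compact convex set $A(u,v)\subset\mathbf R^n$. We require that $A$ is locally bounded, has closed graph, and satisfies $A(u,tv)=t^2A(u,v)$ for all real $t$. A *geodesic* is a curve $\gamma:[0,1]\to D$, with Lipschitz derivative, such that $\gamma''\in A(\gamma,\gamma')$ almost everywhere. An affine connection is the case where $A$ is single-valued, smooth, and quadratic in $v$.

**THEOREM 4.** *Let $\mathcal F$ be a system of $C^2$ functions on $D$. Assume that*

(i) *$\{\nabla h(u):h\in\mathcal F_1\}=\mathbf R^n$ for each $u\in D$;*

(ii) *some $\rho\in\mathcal F_1$ has compact level sets.*

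*Then the following are equivalent.*

(a) *Every member has a positive semidefinite Hessian at each of its stationary points.*

(b) *Every member is invex.*

(c) *There is a set-valued spray such that any two points of $D$ are joined by a geodesic, and $t\mapsto f(\gamma_1(t),\dots,\gamma_k(t))$ is convex for all $f\in\mathcal F_k$ and all geodesics $\gamma_1,\dots,\gamma_k$.*

PROOF. Clearly (b) implies (a). Given (c), a kernel is $\eta_i(x,u)=\gamma_i'(0)$, where $\gamma_i$ joins $u_i$ to $x_i$. This gives (b). It remains to deduce (c) from (a).

By (i), for each compact $C\subset D$ there is a finite set $\mathcal H\subset\mathcal F_1$ with
$$\max_{h\in\mathcal H}\nabla h(u)\cdot e\ge|e|\qquad(u\in C,\ e\in\mathbf R^n).\tag{12}$$

*The spray.* Consider unknown vectors $\sigma(u,v)$, for $(u,v)\in D\times\mathbf R^n$, subject to
$$f''(u)[v,v]+\sum_i\nabla_if(u)\cdot\sigma(u_i,v_i)\ge0\qquad(f\in\mathcal F_k,\ u\in D^k,\ v\in(\mathbf R^n)^k).\tag{13}$$
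Suppose that finitely many of these inequalities had no solution. Attach one variable to each pair $(u_i,v_i)$ occurring in them. As in Lemma 2, Gale's theorem then gives a member with a stationary point at which the Hessian has a negative direction. This contradicts (a).

By (12), the one-variable inequalities force
$$|\sigma(u,v)|\le M_C|v|^2\qquad(u\in C).\tag{14}$$
So the solutions of (13) form a nonempty convex set, compact in the product topology. The maps $\sigma\mapsto t^{-2}\sigma(u,tv)$, for $t\ne0$, preserve this set. They are continuous and affine, and they commute. By the Markov–Kakutani theorem they have a common fixed point $\sigma$.

Let $A(u,v)$ be the convex hull of all limits of sequences $\sigma(u^m,v^m)$ with $(u^m,v^m)\to(u,v)$. This is a set-valued spray. In (13), limits and convex combinations can be taken independently for each $i$. So (13) holds with any elements of the sets $A(u_i,v_i)$ in place of $\sigma(u_i,v_i)$. Along geodesics, $f(\gamma_1,\dots,\gamma_k)$ therefore has a Lipschitz derivative and an almost everywhere nonnegative second derivative. Hence it is convex.

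*Joining two points.* Let $x_s$, $0\le s\le1$, be a path in $D$ from $u$ to $x$. Choose $\ell\ge\max_s\rho(x_s)$, and put $C=\{\rho\le\ell\}$. Any geodesic $\gamma$ from $u$ to $x_s$ lies in $C$, since $\rho\circ\gamma$ is convex. For $h\in\mathcal H$, convexity of $h\circ\gamma$ gives $(h\circ\gamma)'\le2\operatorname{osc}_Ch$ on $[0,\frac12]$, and $-(h\circ\gamma)'\le2\operatorname{osc}_Ch$ on $[\frac12,1]$. By (12), $|\gamma'|\le R$ for a constant $R$ independent of $s$ and $\gamma$.

Let $\Omega$ be the bounded open subset of $C^1([0,1],\mathbf R^n)$ consisting of curves in $\{\rho<\ell+1\}$ with speed less than $R+1$. For $\gamma\in\bar\Omega$, let $T_s(\gamma)$ be the set of curves $\beta$ in $\mathbf R^n$, with Lipschitz derivative, such that
$$\beta(0)=u,\qquad\beta(1)=x_s,\qquad\beta''\in A(\gamma,\gamma')\text{ almost everywhere}.$$
The values of $T_s$ are convex, and nonempty by measurable selection. Their union is relatively compact, by the Arzelà–Ascoli theorem. The graph of $(s,\gamma)\mapsto T_s(\gamma)$ is closed, by weak convergence of the second derivatives and convexity of the values of $A$.

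For such maps the Leray–Schauder degree of $\mathrm{id}-T_s$ is defined, with the usual normalization, excision, homotopy and existence properties [12]. The fixed points of $T_s$ are geodesics from $u$ to $x_s$, so none lies on $\partial\Omega$. Hence the degree is independent of $s$.

For $s=0$, a fixed point satisfies $\nabla h(u)\cdot\gamma'(0)\le0$ for every $h\in\mathcal F_1$, so $\gamma'(0)=0$. Then $\gamma\equiv u$, by (14) and Gronwall's inequality. Near this constant curve, (14) gives $\|\beta-u\|=O(\|\gamma-u\|^2)$ for $\beta\in T_0(\gamma)$. So the linear homotopy from $T_0$ to the constant map $u$ has no fixed point on a small sphere about $u$. The degree is therefore $1$, and $T_1$ has a fixed point. ∎

For real variables, this gives a pointwise test which involves only the generators.

**COROLLARY.** *Let a set $\Gamma$ of $C^2$ functions generate a system whose core is the whole interval $D$. All members are invex if and only if there is a locally bounded $\kappa:D\to\mathbf R$ such that the matrix*
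$$f''(u)+\operatorname{diag}\big(\kappa(u_i)\,\partial_if(u)\big)\tag{15}$$
*is positive semidefinite for every $f\in\Gamma$ and every $u$.*

PROOF. If all members are invex, then (i) holds by the proof of Theorem 2. The construction of $\sigma$ did not use (ii), and for $n=1$ it gives $\sigma(u,v)=\kappa(u)v^2$. By (14), $\kappa$ is locally bounded.

Conversely, (15) remains positive semidefinite when $\kappa$ is replaced by its upper semicontinuous envelope. Define $\varphi$ by $\varphi'=\exp(-\int\kappa)$. For $f\in\Gamma$, the function $\hat f$ has a locally Lipschitz gradient. Almost everywhere, its Hessian is congruent to (15). So $\Gamma\subset\mathcal C_\varphi$, and Section 3(I) applies. ∎

## 7. Examples

(i) Let $D=(-\pi/2,\pi/2)$ and $f(x,y)=-\cos(x-y)$, which is not convex. With $\kappa=\tan$, the matrix (15) is
$$\begin{pmatrix}\cos y/\cos x&-\cos(x-y)\\-\cos(x-y)&\cos x/\cos y\end{pmatrix}.$$
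Its diagonal is positive and its determinant is $\sin^2(x-y)$. So the generated system is invex, with $\varphi=\sin$. This recovers a substitution familiar from harmonic maps into a hemisphere.

(ii) Let $\beta(x)=c+d\cdot x$ be positive on $D^k$, with $k\ge2$ and $d_1\ne0$. The ratios $\alpha/\beta$, with $\alpha$ convex and differentiable, form a cone of invex functions [7, class (III)]. This cone lies in no system of invex functions.

Indeed, such a system would contain $\pm1/\beta$ and $\pm x_2/\beta$, and its core would be $D$. By Theorem 2, both $1/\beta$ and $x_2/\beta$ would be affine in the variables $\varphi(x_i)$. So $\partial_1\partial_2$ would annihilate them. For $1/\beta$, this forces $d_2=0$. But then $\partial_1\partial_2(x_2/\beta)=-d_1/\beta^2\ne0$.

(iii) Substitution of constants cannot simply be dropped from the definition of a system. Let $D=\mathbf R$ and $f(x,y)=\log(1+(x-y)^2)$. At a stationary point of $\sum\lambda_{ij}f(x_i,x_j)$, a variable with the largest value in its component of the interaction graph must equal all its neighbours. So the variables are constant on each component, and the point is a global minimum. All these sums are therefore invex. However, $f(x,2)+f(x,-2)$ has a strict local maximum at $0$, so $f$ is not $\varphi$-convex on $D$ for any $\varphi$.

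(iv) In Theorem 4, the geodesics cannot in general be replaced by a change of variable. Take class (III) on the hyperbolic plane, with distance $d$. It contains $d^2$, so it satisfies (i) and (ii). It also contains $(\varepsilon+d^2)^{1/2}$ for each $\varepsilon>0$.

Suppose that a homeomorphism $\Phi$ onto a convex set made all members convex. Then $d$ would be convex in the new variables. The point $m(x,y)=\Phi^{-1}(\frac12\Phi(x)+\frac12\Phi(y))$ would lie within $\frac12d(x,y)$ of both $x$ and $y$, and so would be their geodesic midpoint. Geodesic midpoints would then satisfy
$$m(m(x,y),m(x,z))=m(x,m(y,z)).$$
Let $y$ and $z$ recede from $x$ at equal speeds along two rays making an angle $2\theta\in(0,\pi)$. The distance from $x$ to the left side tends to $\operatorname{artanh}\cos\theta$. The distance from $x$ to the right side tends to half of this, a contradiction.
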